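# Comparing Histories Instead of Values: A Short Proof of the Imitation Guarantee in Two-player Competitive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial policy imitation learning, an imitator of the victim is trained while the adversary's policy is still changing. Bui, Mai and Nguyen proved that an imitator trained against one adversary remains nearly optimal against another that is close in KL divergence. We give a shorter proof of this guarantee. The core idea is to compare the two distributions of game histories, whose likelihood ratio involves only the adversary's policies. Pinsker's inequality and a geometric sum then control the whole imitation objective. No value function, advantage function, recursion or case distinction is needed. The proof also improves the horizon factor from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-3/2}$, and a four-state game shows that this exponent is optimal.

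## 1 Introduction

A reinforcement learning (RL) agent can be attacked by an opponent that merely acts in the same environment [6, 7]. Bui, Mai and Nguyen [2] strengthen such attacks with an imitator, which learns the victim's policy and predicts its moves for the adversary. Because the adversary learns at the same time, the imitator is trained under dynamics that differ from those it will finally face. The main theorem of [2] (Section 4.3 there) bounds the resulting error by $2K\sqrt\epsilon$. Here $\epsilon$ is the largest KL divergence, over states, between the training adversary and the target adversary, and $K$ is explicit.

The difficulty is that a change of adversary at one step affects every later state. The proof in [2], the only one we know, tracks this effect through value functions. It introduces a competitive advantage function, derives a telescoping identity, and bounds the expected advantage one step at a time. It then passes through the inner minimum and the outer maximum with two case analyses.

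We instead look at the first $t$ steps of the game as a whole. The adversary has moved $t$ times, so the two distributions of histories are at most $t\epsilon$ apart in KL divergence. Our contributions are: (i) a proof of the theorem from this observation, with a smaller constant and with Pinsker's inequality as its only cited tool; (ii) the same simplification for the second theorem of [2], on unfixed victims; and (iii) a matching lower bound. The complete proof of (i) is in Appendices A.1 and A.2.

One correction to the statement is necessary. The constant $K$ is printed in [2] with the victim's reward, although the objective and the proof there involve the adversary's reward. Read literally, the printed version is false (Section 6). We prove the theorem with the adversary's reward bound, and we recover the printed version whenever the victim's largest reward is such a bound.

## 2 Related Work

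*Perturbation bounds in RL.* The argument of [2] adapts the performance difference identity used in [9, 13], and similar guarantees for multi-agent games appear in [3]. It could be shortened with the simulation lemma [10], which is proved by a Bellman recursion or, in its tight form, by an induction on the overlap of state distributions [12]. These routes convert KL divergence to total variation at each step and then accumulate the errors, which costs $(1-\gamma)^{-2}$ for small perturbations. We accumulate first and convert afterwards, so the accumulation is just the logarithm of a product.

*Divergences between trajectories.* This order of operations is not new. Akrour et al. [1] accumulate KL divergence between state distributions before applying Pinsker's inequality. The closest work is by Li et al. [11], whose "Pinsker-Marginal" estimate is the finite-horizon, single-agent form of our steps (5) and (6). Both papers use the estimate inside an advantage decomposition, whereas we apply it directly to the payoffs. Trajectory divergences also underlie the analysis of behavior cloning in [5], and a KL bound for discounted occupancy measures appears in [15]. Our last step is the familiar principle that a uniform error $\delta$ in an objective costs at most $2\delta$ at its solution (see, e.g., [12]). What we add is that these two facts suffice for the theorem of [2] and give its optimal dependence on the horizon.

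## 3 Two-player Game Framework

An adversary $\alpha$ and a victim $\nu$ play a Markov game with state space $\mathcal S$ and action spaces $\mathcal A^\alpha,\mathcal A^\nu$. These are standard Borel spaces, so they may be finite or continuous. The initial state is $s_0$, the transition kernel is $P(s_{t+1}\mid s_t,a^\alpha_t,a^\nu_t)$, the rewards $r^\alpha(s)$ and $r^\nu(s)$ are bounded, and $\gamma\in[0,1)$ is the discount factor.

Suppose the victim's seat is occupied by a policy $\mu$ and the adversary plays $\pi$. The return of a bounded payoff $f(s,a^\nu)$ is

$$
J(f;\mu,\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\mu,\pi}\big[f(s_t,a^\nu_t)\big].
$$

We write $\operatorname{osc}(f)=\sup f-\inf f$ and

$$
d(\pi,\pi')=\sup_{s}D_{\rm KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big),
\qquad
c(\epsilon)=\frac{\gamma\sqrt{2\ln2}}{(1-\gamma)^{3/2}}\sqrt\epsilon .
$$

KL divergence is measured in bits, matching the factor $\sqrt{2\ln 2}$ in [2]. Pinsker's inequality ([4, Lemma 11.6.1], [14, Lemma 2.5]) states that $\|p-q\|_1\le\sqrt{2\ln2\cdot D_{\rm KL}(p\|q)}$ for probability measures $p,q$. Subtracting from a bounded function $X$ the midpoint of its range gives the form we use:

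$$
\big|\mathbb E_pX-\mathbb E_qX\big|\le\tfrac12\operatorname{osc}(X)\sqrt{2\ln2\cdot D_{\rm KL}(p\|q)}. \tag{1}
$$

## 4 Guarantee for Victim Imitation Learning

We first recall the imitation model and then bound its dependence on the adversary. All proofs are given in full in the appendix.

### 4.1 The Imitation Objective

Fix the victim's policy $\pi^\nu$. The imitator $\mu$ ranges over any nonempty class of policies. The discriminator $D(s,a^\nu)$ ranges over any nonempty class of functions with values in $[D^L,D^U]\subset(0,1)$. (In the excluded cases $D^L=0$, $D^U=1$ and $\gamma=1$, the constant of [2] is infinite.) The objective of [2], an enhanced version of generative adversarial imitation learning [8], is

$$
\phi^E(\mu,D\mid\pi)=J(\log D-r^\alpha;\mu,\pi)+J(\log(1-D);\pi^\nu,\pi)-\lambda H(\mu), \tag{2}
$$

where $\lambda\ge 0$. As in the proof in [2], all sums are discounted and the entropy term $H$ is a real-valued function of $\mu$ alone. Corollary 3 treats an entropy that also depends on the adversary. Let

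$$
v(\pi)=\sup_\mu\inf_D\phi^E(\mu,D\mid\pi).
$$

A pair $(\mu^*,D^*)$ is *trained against* $\pi$ if it solves this max-min problem. We only use the consequence $\phi^E(\mu^*,D^*\mid\pi)=v(\pi)$.

### 4.2 Effect of Changing the Adversary

**Lemma 1.** *If $d(\pi,\pi')\le\epsilon<\infty$, then for every policy $\mu$ and every bounded payoff $f$,*

$$
\big|J(f;\mu,\pi)-J(f;\mu,\pi')\big|\le\tfrac12\operatorname{osc}(f)\,c(\epsilon).
$$

The reason is that histories of length $t$ differ by at most $t\epsilon$ in KL divergence, so the expected payoffs at time $t$ differ by $O(\sqrt{t\epsilon})$. Since the bound is uniform in $\mu$, it passes directly to the max-min problem.

**Theorem 2.** *Let $(\mu^*,D^*)$ be trained against $\pi^\alpha$, and let $\pi^{\alpha*}$ be a target adversary with $\epsilon=d(\pi^\alpha,\pi^{\alpha*})<\infty$. Then*

$$
\big|\phi^E(\mu^*,D^*\mid\pi^{\alpha*})-v(\pi^{\alpha*})\big|\le W c(\epsilon),
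\qquad W=\operatorname{osc}(r^\alpha)-\log(D^L-D^LD^U). \tag{3}
$$

*In particular, if $\operatorname{osc}(r^\alpha)\le2R$, as holds for $R=\sup_s|r^\alpha(s)|$, then the left side of (3) is at most*

$$
\sqrt{1-\gamma}\cdot2K\sqrt\epsilon,
\qquad
K=\frac{\gamma\sqrt{2\ln2}\,\big(R-\log(D^L-D^LD^U)\big)}{(1-\gamma)^2}. \tag{4}
$$

Dropping the factor $\sqrt{1-\gamma}$ from (4) gives the guarantee of [2]. The printed choice $R=\max_s r^\nu(s)$ is covered whenever $\operatorname{osc}(r^\alpha)\le2\max_s r^\nu(s)$. No convexity or minimax equality is assumed, so the theorem applies to neural network classes.

In [8], the regularizer is the causal entropy $J(e_\mu;\mu,\pi)$, where $e_\mu(s)$ is the entropy of $\mu(\cdot|s)$. Its dependence on the adversary is not considered in [2], but the same proof handles it.

**Corollary 3.** *Replace $H(\mu)$ in (2) by the causal entropy, with each $e_\mu$ bounded. Then (3) holds with $W+\lambda\sup_\mu\operatorname{osc}(e_\mu)$ in place of $W$.*

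The extra term is at most $\lambda\log|\mathcal A^\nu|$ for finite action sets. It vanishes for Gaussian policies whose covariance does not depend on the state.

## 5 Guarantee for Adversarial Policy Training

The second theorem of [2] concerns a victim whose policy varies around some $\pi^\nu_0$. With $\Delta^r=r^\alpha-r^\nu$, the worst-case and nominal returns of the adversary are

$$
Y(\epsilon)=\inf_{\mu:\ d(\mu,\pi_0^\nu)\le\epsilon}\ \sup_\pi J(\Delta^r;\mu,\pi),
\qquad
Y^*=\sup_\pi J(\Delta^r;\pi^\nu_0,\pi).
$$

**Corollary 4.** *For every $\epsilon>0$, we have $|Y(\epsilon)-Y^*|\le c(\epsilon)\sup_s|\Delta^r(s)|$.*

This is again the bound of [2] multiplied by $\sqrt{1-\gamma}$.

## 6 Evaluation of the Bound

Two small games show that the form of the guarantee is the right one. Neither is needed for its proof.

**Proposition 5.** *Let $\gamma\in[1/2,1)$, let the imitator range over all policies, and let $D\equiv1/2$ be the only discriminator.*

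*(a) For every $M>0$, there is a four-state zero-sum game with $r^\alpha\in\{0,M\}$ and $\lambda=0$, and there are pairs of adversaries with arbitrarily small $\epsilon>0$, such that the left side of (3) is at least*

$$
\frac{M\sqrt\epsilon}{40\,(1-\gamma)^{3/2}}.
$$

*(b) With the causal entropy, there is a two-state game with zero rewards, a pair of adversaries with $\epsilon=1$, and a trained imitator such that the left side of (3) is at least $\frac12\lambda\gamma\log2$.*

Part (a) shows that neither the exponent $3/2$ nor the rate $\sqrt\epsilon$ can be improved. It also justifies the correction in the introduction: here $\max_s r^\nu(s)=0$, so the printed constant does not depend on $M$, while the error grows linearly in $M$. Part (b) shows that Corollary 3 needs a term depending on $\lambda$.

## 7 Conclusion

The imitation guarantee of [2] follows from one likelihood ratio, Pinsker's inequality and the monotonicity of a max-min value. Comparing histories removes the advantage-function machinery from the proof and yields the optimal dependence on the horizon.

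## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Let $p_t$ and $p'_t$ be the laws, under $(\mu,\pi)$ and $(\mu,\pi')$, of the history

$$
(s_0,a^\nu_0,a^\alpha_0,\ \dots,\ s_{t-1},a^\nu_{t-1},a^\alpha_{t-1},\ s_t,a^\nu_t).
$$

The factors $\mu$ and $P$ are common to both laws and cancel in their likelihood ratio.† Hence

$$
D_{\rm KL}(p_t\|p'_t)
=\mathbb E_{p_t}\log_2\prod_{k<t}\frac{\pi(a^\alpha_k|s_k)}{\pi'(a^\alpha_k|s_k)}
=\sum_{k<t}\mathbb E_{p_t}D_{\rm KL}\big(\pi(\cdot|s_k)\,\|\,\pi'(\cdot|s_k)\big)\le t\epsilon. \tag{5}
$$

Apply (1) to $X=f(s_t,a^\nu_t)$, multiply by $\gamma^t$ and sum:

$$
\big|J(f;\mu,\pi)-J(f;\mu,\pi')\big|\le\tfrac12\operatorname{osc}(f)\sqrt{2\epsilon\ln2}\ \sum_{t\ge1}\gamma^t\sqrt t. \tag{6}
$$

By Cauchy–Schwarz,

$$
\sum_{t\ge1}\gamma^t\sqrt t\le\Big(\sum_{t\ge1}\gamma^t\Big)^{1/2}\Big(\sum_{t\ge1}t\gamma^t\Big)^{1/2}=\frac{\gamma}{(1-\gamma)^{3/2}}. \qquad\blacksquare
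$$

† In continuous spaces, $\pi/\pi'$ denotes a jointly measurable Radon–Nikodym derivative, which exists because $\epsilon<\infty$ and the spaces are standard Borel. The logarithm of each factor is integrable because $\epsilon<\infty$ and $x\log_2x$ is bounded below.

### A.2 Proof of Theorem 2

The two payoffs in (2) have oscillations at most $\operatorname{osc}(r^\alpha)-\log D^L$ and $-\log(1-D^U)$, which sum to $W$. By Lemma 1,

$$
\big|\phi^E(\mu,D\mid\pi^{\alpha*})-\phi^E(\mu,D\mid\pi^\alpha)\big|\le\delta:=\tfrac12Wc(\epsilon)\qquad\text{for all }\mu,D.
$$

The operation $\sup_\mu\inf_D$ is monotone and commutes with adding a constant, so $|v(\pi^{\alpha*})-v(\pi^\alpha)|\le\delta$ as well. Thus both $\phi^E(\mu^*,D^*\mid\pi^{\alpha*})$ and $v(\pi^{\alpha*})$ lie within $\delta$ of the same number, $\phi^E(\mu^*,D^*\mid\pi^\alpha)=v(\pi^\alpha)$. This proves (3). Finally, (4) follows from $W\le2\big(R-\log(D^L-D^LD^U)\big)$. $\blacksquare$

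### A.3 Proof of Corollary 3

In A.2, take the first payoff to be $\log D-r^\alpha-\lambda e_\mu$. Its oscillation increases by at most $\lambda\operatorname{osc}(e_\mu)$. $\blacksquare$

### A.4 Proof of Corollary 4

Since $\Delta^r$ depends only on the state, Lemma 1 applies with the players exchanged. For every $\pi$ and every $\mu$ with $d(\mu,\pi^\nu_0)\le\epsilon$, it gives

$$
\big|J(\Delta^r;\mu,\pi)-J(\Delta^r;\pi^\nu_0,\pi)\big|\le\tfrac12\operatorname{osc}(\Delta^r)\,c(\epsilon)\le c(\epsilon)\sup_s|\Delta^r(s)|.
$$

Taking the supremum over $\pi$ and then the infimum over $\mu$ of each return preserves this bound. $\blacksquare$

### A.5 Proof of Proposition 5

In both games, the discriminator terms of (2) are constant.

(a) The states are $s_0,x_1,x_2$ and an absorbing state $z$. At $s_0$, the player in the victim's seat chooses whether to move to $x_1$ or $x_2$. At $x_i$, the adversary either stays or leaves for $z$. Let $r^\alpha=M$ on $\{x_1,x_2\}$ and $r^\alpha=0$ elsewhere, and let $r^\nu=-r^\alpha$.

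Put $h=1-\gamma$. If the adversary leaves the chosen state with probability $y$ at each step, its return is

$$
M\sum_{t\ge1}\gamma^t(1-y)^{t-1}=\frac{\gamma M}{h+\gamma y}.
$$

The imitator minimizes this return, so it chooses the state with the larger $y$.

For $u\in(0,1/2]$, let $p=h$ and $q=(1-u)h$. The training adversary leaves $(x_1,x_2)$ with probabilities $(p,q)$ and the target adversary with probabilities $(q,p)$. They agree elsewhere. The trained imitator chooses $x_1$, while the optimal choice against the target is $x_2$. The left side of (3) is therefore

$$
\frac{\gamma M}{h+\gamma q}-\frac{\gamma M}{h+\gamma p}
=\frac{\gamma^2Muh}{(h+\gamma p)(h+\gamma q)}\ge\frac{Mu}{16h}.
$$

By $\ln x\le x-1$, the KL divergence between Bernoulli laws with parameters $a$ and $b$ is at most $(a-b)^2/\big(b(1-b)\ln2\big)$. Since $p,q\in[h/2,1/2]$, we get $0<\epsilon\le4u^2h/\ln2$. Hence $u\ge\frac25\sqrt{\epsilon/h}$, which gives the stated bound, and $\epsilon\to0$ as $u\to0$.

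(b) The states are $s_0$ and an absorbing state $z$. The imitator has two actions, neither of which affects the state. The training adversary always stays at $s_0$, while the target leaves for $z$ with probability $1/2$. They agree at $z$, so $\epsilon=1$.

Let $\mu^*$ be deterministic at $s_0$ and uniform at $z$. Its causal entropy in training is zero, so it maximizes (2). Against the target, its causal entropy is at least $\frac12\gamma\log2$, whereas that of a deterministic policy is zero. $\blacksquare$
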